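# Sharp Bounds on the Order of Abstracted Environments that Certify the Reduction of a Scalar Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstracted reduction, a subsystem is reduced against a low-order substitute for its environment, and a local $\mathcal H_\infty$ specification guarantees stability and accuracy of the interconnected system. We determine how small this substitute can be in the worst case, counting the states of its frequency weights. Consider a subsystem of order $n$ with a single input or a single output, and tolerances sufficiently far below a level at which all admissible models are stable. Then $K$ reduced models of orders $r_1,\dots,r_K$ can be certified by one abstraction of order $n+r_1+\dots+r_K$, at a loss of $2\sqrt K$ in tolerance, however large the environment is. For scalar subsystems and even orders $r_1<\dots<r_K<n$, this order is optimal, whatever finite loss is accepted. Under the same condition on the tolerances, coming within a fixed factor $\lambda>1$ of the optimal reduced order at any finite set of tolerances takes worst-case order $\lambda n/(\lambda-1)-O(\log n)$ for scalar subsystems. For $\lambda=1$ it takes $n^2/2+O(n)$. With two inputs and two outputs, or without the condition on the tolerances, no bound in terms of $n$ exists.

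## 1. Introduction

Models of interconnected systems are commonly reduced one subsystem at a time. Reducing a subsystem in isolation is cheap, but may discard dynamics that matter to the assembly. Reducing it inside the full interconnection [5] avoids this, but requires computations with the whole assembly.

Abstracted reduction lies between these approaches. It was introduced in [2] and extended to general interconnections by Poort, Besselink, Fey and van de Wouw [1]. Each subsystem is connected to a low-order *abstraction* of its environment. Robust performance analysis then yields a weighted local specification, and every model that meets it keeps the interconnected system stable and accurate. Local specifications without an abstraction are derived in [3,4]. The view of an environment as a frequency weight goes back to controller reduction [6,7], where weighted balls of admissible models also appear [8].

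The benefit of the method depends on the order of the abstraction. It is suggested in [1, Sec. 6.2] that this order might drop below that of the subsystem when the environment is large. However, [1] gives no a priori bound on it. To our knowledge, neither a sufficient order independent of the environment nor a necessary order has been established for guarantees of this type.

Our first contribution is an upper bound. For a subsystem of order $n$ with a single input or output, and sufficiently small tolerances, it is enough for the abstraction to have $n$ states plus those of the reduced models it certifies. For $K$ models, the tolerances grow by a factor of at most $2\sqrt K$.

Our second and main contribution is a lower bound for scalar subsystems, which matches exactly when the orders are distinct and even. It allows any stable abstraction, any reduction method and any finite loss in tolerance. In particular, for even $r<n$, an abstraction with fewer than $n+r$ states may be unable to certify any reduction at all, although order $r$ meets the tolerance.

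Together, the bounds give an asymptotically exact trade-off for scalar subsystems and small tolerances. Suppose one abstraction of order $\rho$ must deliver reduced orders within a factor $\lambda>1$ of the optimum across tolerances. As $n\to\infty$, the worst-case boundary is

$$\frac1\lambda+\frac n\rho=1 .$$

Finally, two examples show that neither restriction in the upper bound can be dropped.

The upper bound adapts the familiar practice of covering a finite set of models by an uncertainty weight, see, e.g., [9]. The lower bound uses a quantitative form of the uniqueness of low-degree rational interpolants [10]; a related use of interpolation to constrain approximants appears in [11]. Its main new ingredient is a parity argument, which shows that feedback in the abstraction does not lower the required order.

Section 2 formulates the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 derives the trade-off. Section 6 contains the two examples and Section 7 concludes.

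*Notation:* $\mathcal{RH}_\infty$ is the set of proper, stable, real rational matrices. A *unit* is a square $W$ with $W,W^{-1}\in\mathcal{RH}_\infty$. *Order* means McMillan degree. We write $\|\cdot\|$ for the spectral norm and $A^H$ for the conjugate transpose. We write $x\asymp y$ if $x=O(y)$ and $y=O(x)$. For an integer $r$, we put $r^-=2\lfloor r/2\rfloor$.

## 2. Problem setting

### 2.1 Interconnected systems

Let $\Sigma\in\mathcal{RH}_\infty$ be a subsystem of order $n\ge1$ with $m$ inputs and $p$ outputs. It is *scalar* if $m=p=1$. As in [1], the rest of the system is collected in a partitioned matrix $E\in\mathcal{RH}_\infty$, so that the interconnected system is

$$\mathcal F_l(E,\Sigma)=E_{11}+E_{12}\Sigma(I-E_{22}\Sigma)^{-1}E_{21}.$$

Weights on the external signals are absorbed into $E$.

A *model* is any proper real rational $p\times m$ matrix $\Sigma'$. It is *well-posed* with $E$ if $I-E_{22}\Sigma'$ is invertible at infinity. In that case, define

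$$\Lambda(E,\Sigma')=\Sigma'(I-E_{22}\Sigma')^{-1}-\Sigma(I-E_{22}\Sigma)^{-1}. \tag{1}$$

Put $\Delta=\Sigma'-\Sigma$ and

$$L=E_{12}(I-\Sigma E_{22})^{-1},\qquad T=(I-E_{22}\Sigma)^{-1}E_{22},\qquad R=(I-E_{22}\Sigma)^{-1}E_{21}.$$

Since $I-E_{22}\Sigma'=(I-E_{22}\Sigma)(I-T\Delta)$, we have

$$\begin{aligned}
\Lambda(E,\Sigma')&=(I-\Sigma E_{22})^{-1}\Delta(I-T\Delta)^{-1}(I-E_{22}\Sigma)^{-1},\\
\mathcal F_l(E,\Sigma')-\mathcal F_l(E,\Sigma)&=E_{12}\Lambda(E,\Sigma')E_{21}=L\Delta(I-T\Delta)^{-1}R .
\end{aligned}\tag{2}$$

For $\gamma>0$, let $\mathbb B(E,\gamma)$ be the set of well-posed models $\Sigma'$ with

$$\Lambda(E,\Sigma')\in\mathcal{RH}_\infty,\qquad \|E_{12}\Lambda(E,\Sigma')E_{21}\|_\infty\le\gamma .$$

We call $E$ an *environment* if $(I-E_{22}\Sigma)^{-1}\in\mathcal{RH}_\infty$. Then $\mathbb B(E,\gamma)$ consists of the models that keep the loop internally stable and cause an error of at most $\gamma$. The least order of such a model is denoted by $r_E(\gamma)$.

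### 2.2 Abstracted reduction with guarantees

**Definition 1.** An *abstraction* is any partitioned $\check E\in\mathcal{RH}_\infty$ with which $\Sigma$ is well-posed. It may have any number of external inputs and outputs. Given an environment $E$, it *certifies* a model $\hat\Sigma$ *at tolerance* $\gamma$ if, for some $\beta>0$,

$$\hat\Sigma\in\mathbb B(\check E,\beta)\subseteq\mathbb B(E,\gamma). \tag{3}$$

The abstraction need not approximate $E$ in any sense.

**Remark 1.** Algorithms 3 and 4 of [1] use an abstracted block $\check E_{22}$ and unit weights $V_F,W_F$ for each subsystem. Their local specification is $\mathbb B(\check E,1)$ with

$$\check E=\begin{bmatrix}0&W_F^{-1}\\ V_F^{-1}&\check E_{22}\end{bmatrix}. \tag{4}$$

Their guarantee covers every model in this set, also when the other subsystems are left unreduced. It therefore implies (3). The order of (4) is at most the sum of the orders of $\check E_{22}$, $V_F$ and $W_F$. Our lower bounds thus apply to this sum, for environment abstraction and subsystem abstraction alike. Specifications as in [3,4] with rational weights correspond to $\check E_{22}=0$.

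For the upper bounds we use the following assumption on a level $\bar\gamma>0$.

**Assumption 1.** Every model in $\mathbb B(E,\bar\gamma)$ is stable.

If $E_{22}=0$, this holds for every $\bar\gamma$. By the small-gain theorem, it holds for small $\bar\gamma$ whenever $E_{12}$ has full column rank and $E_{21}$ has full row rank on $i\mathbb R\cup\{\infty\}$.

### 2.3 Problem statement

We seek the least order of an abstraction that certifies models of nearly optimal order at nearly the required tolerance. For an abstraction that is reused at several tolerances, this is measured as follows.

**Definition 2.** For $\lambda\ge1$, let $\rho^*(n,\lambda)$ be the least $\rho$ for which some $C=C(n,\lambda)\ge1$ has the following property. Take any scalar $\Sigma\in\mathcal{RH}_\infty$ of order $n$, any environment $E$ and level $\bar\gamma$ satisfying Assumption 1, and any finite set $\Gamma\subset(0,\bar\gamma/C]$. Then a single abstraction of order at most $\rho$ certifies, for each $\gamma\in\Gamma$, a model of order at most $\lambda r_E(\gamma)$ at tolerance $C\gamma$.

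## 3. Abstractions of bounded order

### 3.1 Specifications at a single frequency

For an abstraction $\check E$ and a budget $\beta>0$, form $L,T,R$ from $\check E$. They are finite at $i\omega$ whenever $I-\check E_{22}\Sigma$ is invertible there, which excludes only finitely many $\omega$. At the remaining frequencies, define

$$\mathbb D(\omega)=\{\Delta\in\mathbb C^{p\times m}:\ \det(I-T\Delta)\ne0,\ \|L\Delta(I-T\Delta)^{-1}R\|<\beta\}.$$

**Lemma 1.** Let $\omega>0$.

(a) If $X\in\mathbb C^{p\times m}$ and $\|\check E_{12}(i\omega)X\check E_{21}(i\omega)\|<\beta$, then some $\Sigma'\in\mathbb B(\check E,\beta)$ has $\Lambda(\check E,\Sigma')(i\omega)=X$.

(b) Every element of $\mathbb D(\omega)$ equals $(\Sigma'-\Sigma)(i\omega)$ for some $\Sigma'\in\mathbb B(\check E,\beta)$.

*Proof.* (a) For $\sigma>0$, the matrix

$$\Lambda(s)=\Big(\operatorname{Re}X-\frac{\omega-s}{\omega+s}\operatorname{Im}X\Big)\frac{\sigma s}{s^2+\sigma s+\omega^2}$$

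is stable and strictly proper, and $\Lambda(i\omega)=X$. On the imaginary axis, the last factor has modulus at most one. As $\sigma\to0$, it tends to zero uniformly outside any neighbourhood of $\pm i\omega$. Hence $\|\check E_{12}\Lambda\check E_{21}\|_\infty\le\beta$ for small $\sigma$. Put

$$H=\Sigma(I-\check E_{22}\Sigma)^{-1}+\Lambda,\qquad \Sigma'=H(I+\check E_{22}H)^{-1}. \tag{5}$$

At infinity, $I+\check E_{22}H$ equals $(I-\check E_{22}\Sigma)^{-1}$, so $\Sigma'$ is proper. Moreover, $I-\check E_{22}\Sigma'=(I+\check E_{22}H)^{-1}$. Thus $\Sigma'$ is well-posed and $\Lambda(\check E,\Sigma')=\Lambda$.

(b) Given $\Delta\in\mathbb D(\omega)$, let $X$ be the right-hand side of (1) for $\check E$, evaluated at $i\omega$ with $\Sigma(i\omega)+\Delta$ in place of $\Sigma'$. By (2), part (a) applies, and (5) gives $\Sigma'(i\omega)=\Sigma(i\omega)+\Delta$. ∎

### 3.2 Construction of the abstraction

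We use the following standard fact on spectral factorization [12, Ch. 13]. If $\Theta\in\mathcal{RH}_\infty$ has full row rank on $i\mathbb R\cup\{\infty\}$, then $WW^H=\Theta\Theta^H$ on $i\mathbb R$ for a unit $W$ whose order does not exceed that of $\Theta$.

**Algorithm 1.** *Covering abstraction.*

**Input:** A single-input subsystem $\Sigma$, stable models $\Sigma_l$, tolerances $\gamma_l>0$, and $\varepsilon>0$.

**Output:** An abstraction $\check E$.

1. **Collection.** Let $\Theta$ have the columns $(\Sigma_l-\Sigma)/\gamma_l$, followed by the columns of $\varepsilon I_p$.
2. **Factorization.** Compute a unit $W$ from $\Theta$ as above.
3. **Abstraction.** Put $\check E=\begin{bmatrix}0&W^{-1}\\1&0\end{bmatrix}$.

**Theorem 1.** Let $\min(m,p)=1$, let $E$ be an environment satisfying Assumption 1, and let $K\ge1$. Consider at most $K$ models $\Sigma_l\in\mathbb B(E,\gamma_l)$ of orders at most $r_l$, with $0<\gamma_l\le\bar\gamma/(5\sqrt K)$. There is an abstraction $\check E$ of order at most $n+\sum_l r_l$ such that $\Sigma_l\in\mathbb B(\check E,\gamma_l)$ for every $l$ and

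$$\mathbb B(\check E,\beta)\subseteq\mathbb B(E,2\sqrt K\beta)\qquad\text{for all }0<\beta\le\bar\gamma/(5\sqrt K).$$

In particular, $\check E$ certifies each $\Sigma_l$ at tolerance $2\sqrt K\gamma_l$.

*Proof.* By transposition, assume $m=1$. Form $L,T,R$ from $E$, and define the seminorm $|x|_\omega=\|L(i\omega)xR(i\omega)\|$ on $\mathbb C^p$. We claim that

$$|T(i\omega)x|\le|x|_\omega/\bar\gamma\qquad\text{for all }\omega\text{ and }x. \tag{6}$$

Otherwise, by symmetry and continuity, there are $\omega>0$ and $x$ with $T(i\omega)x=1$ and $|x|_\omega<\bar\gamma$. Apply Lemma 1(a) to $E$, with $X$ the value of $-(I-\Sigma E_{22})^{-1}x(1-E_{22}\Sigma)^{-1}$ at $i\omega$. This gives $\Sigma'\in\mathbb B(E,\bar\gamma)$ for which, at $i\omega$,

$$1+E_{22}H=(1-E_{22}\Sigma)^{-1}(1-Tx)=0 .$$

As $(1+E_{22}H)(1-E_{22}\Sigma')=1$, the model $\Sigma'$ has a pole at $i\omega$. This contradicts Assumption 1.

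Each $\Delta_l=\Sigma_l-\Sigma$ is stable by Assumption 1. From (2) and (6),

$$|\Delta_l|_\omega\le\gamma_l|1-T\Delta_l|\le\gamma_l+\tfrac15|\Delta_l|_\omega,$$

so $|\Delta_l|_\omega\le\frac54\gamma_l$.

Now apply Algorithm 1. The terms $\Sigma/\gamma_l$ share one realization of $\Sigma$, so $\Theta$ and $\check E$ have order at most $n+\sum_l r_l$. On the imaginary axis, $W^{-1}\Theta$ has orthonormal rows. Its columns therefore have norm at most one, which gives $\Sigma_l\in\mathbb B(\check E,\gamma_l)$.

Let $\Sigma+\Delta\in\mathbb B(\check E,\beta)$. Then $\Delta$ is stable. At each frequency, $\Delta=\Theta v$, where $v=(W^{-1}\Theta)^HW^{-1}\Delta$ has norm at most $\beta$. If $\varepsilon$ is small enough, the Cauchy–Schwarz inequality gives

$$|\Delta|_\omega\le\beta\Big(\tfrac{25}{16}K+p\varepsilon^2\|L\|_\infty^2\|R\|_\infty^2\Big)^{1/2}\le\tfrac43\sqrt K\beta .$$

By (6), $\|T\Delta\|_\infty\le\frac4{15}$, so $1-T\Delta$ is a unit. By (2), the loop with $E$ is then well-posed and stable, with error at most $\frac43\cdot\frac{15}{11}\sqrt K\beta<2\sqrt K\beta$. ∎

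**Remark 2.** Theorem 1 also applies when all subsystems are reduced at once. Suppose the local specification (4) of a single-input or single-output subsystem is an environment satisfying Assumption 1 with $\bar\gamma=1$. Any model of order $r$ that uses at most one fifth of this budget then lies in a smaller specification of order at most $n+r$. Shrinking the specifications preserves the joint guarantee.

**Remark 3.** Algorithm 1 starts from the reduced models. It establishes which abstraction orders are possible, but does not find good reduced models. Finding optimal ones is NP-hard even without an environment [11].

## 4. Lower bounds on the abstraction order

In this section, $\Sigma$ is scalar and the environment is a series connection with the inverse of a scalar unit $W$:

$$E=\begin{bmatrix}0&W^{-1}\\1&0\end{bmatrix}. \tag{7}$$

Thus $\mathbb B(E,\gamma)$ consists of the stable models with $|\Sigma'-\Sigma|\le\gamma|W|$ on $i\mathbb R$. The abstraction remains arbitrary.

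### 4.1 Error relations for a certified model

Feedback lets the shape of a specification vary with its budget. The next lemma shows that, up to a factor of two, this variation is by a square.

**Lemma 2.** For every abstraction $\check E$ of order $\rho$, there is a polynomial $b$ of degree at most $2\rho$ with the following property. If $\check E$ certifies $\hat\Sigma$ at tolerance $\gamma$ for the environment (7), then $b\neq0$, and some rational function $g\neq0$ satisfies

$$\tfrac12|\hat\Sigma-\Sigma|\le|b|\,|g|^2\le\gamma|W| \tag{8}$$

on $i\mathbb R$, apart from the poles of $g$. The number of zeros and poles of $g$ is bounded in terms of $n$ and $\rho$.

*Proof.* Let $d$ be the characteristic polynomial of a minimal realization of $\check E$. Every even, nonnegative polynomial in $\omega$ is the squared modulus of a real polynomial in $i\omega$. Hence $\|\check E_{12}\|=|b_1/d|$ and $\|\check E_{21}\|=|b_2/d|$ on $i\mathbb R$, for polynomials $b_1,b_2$ of degree at most $\rho$. Put $b=b_1b_2$ and $\chi=d(1-\check E_{22}\Sigma)$. With $L,T,R$ formed from $\check E$,

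$$u:=\|L\|\,\|R\|=|b|/|\chi|^2 .$$

Let $\beta$ be as in (3). By symmetry and continuity, it suffices to treat all but finitely many $\omega>0$.

If $y\ne0$ and $|y-T|>u/\beta$, then $1/y\in\mathbb D(\omega)$. Lemma 1(b) and (3) then give $|y|\ge1/(\gamma|W|)$. So the closed disc with centre $T$ and radius $u/\beta$ contains the disc with centre $0$ and radius $1/(\gamma|W|)$. This means that

$$v:=u/\beta-|T|\ge1/(\gamma|W|),$$

and in particular $b\ne0$. On the other hand, $\Delta=\hat\Sigma-\Sigma$ satisfies $u|\Delta|\le\beta|1-T\Delta|\le\beta(1+|T||\Delta|)$. Together, these give

$$|\Delta|\le1/v\le\gamma|W| .$$

The function $u^2/\beta^2-|T|^2$ is even, nonnegative and rational in $\omega$. It therefore equals $|f(i\omega)|^2$ for a real rational $f$ of degree bounded in terms of $n$ and $\rho$. For $g=1/(\sqrt\beta\,\chi f)$ we obtain

$$|b||g|^2=\frac{u/\beta}{u/\beta+|T|}\cdot\frac1v\in\Big[\frac1{2v},\frac1v\Big].$$

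This proves (8). ∎

The same polynomial $b$ serves all budgets. We will force it to have many roots.

### 4.2 A chain of undamped models

Fix $K\ge1$ and orders $0\le r_1<\dots<r_K<r_{K+1}=n$ that satisfy one of two conditions:

- **(A)** all $r_l$ are even;
- **(B)** all differences $r_{l+1}-r_l$ are odd.

**Lemma 3.** There are coprime real polynomials $P_l,Q_l$, for $l=1,\dots,K+1$, with $Q_l$ monic of degree $r_l$, such that $F_l=P_l/Q_l$ is proper in case (A) and strictly proper in case (B). With $\Pi_l=P_{l+1}Q_l-P_lQ_{l+1}$, they satisfy:

1. All roots of each $Q_l$ and $\Pi_l$ are simple and lie on $i\mathbb R$, and $\Pi_l(0)\ne0$.
2. $\deg\Pi_l=r_l^-+r_{l+1}^-$, and $\Pi_l$ divides $\Pi_{l+1}$ for $l<K$.
3. No two of $Q_1,\dots,Q_{K+1},\Pi_K$ share a nonzero root.

*Proof.* We use induction. Each $Q_l$ will be an even or odd polynomial, and $P_l$ will have the same parity in case (A) and the opposite parity in case (B). Start with any real monic $Q_1$ of degree $r_1$ with simple roots on $i\mathbb R$. Take $P_1=1$ in case (A) and $P_1=Q_1'$ in case (B), and put $\Pi_0=1$.

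Given $P_l,Q_l$, choose an even real multiple $\Pi$ of $\Pi_{l-1}$ of degree $r_l^-+r_{l+1}^-$. Take its roots simple, nonzero, imaginary and different from those of $Q_1,\dots,Q_l$. Also choose a real monic $Y$ of degree $r_{l+1}-r_l$ with simple roots on $i\mathbb R$, whose nonzero roots avoid those of $Q_1,\dots,Q_l,\Pi$.

By coprimeness, there is a unique solution of

$$\tilde PQ_l-P_l\tilde Q=\Pi,\qquad\deg\tilde Q<r_l .$$

It has $\deg\tilde P\le r_{l+1}$, with strict inequality in case (B). Substituting $-s$ for $s$ and using uniqueness shows that $\tilde P$ and $\tilde Q$ have the parities required of $P_{l+1}$ and $Q_{l+1}$. For small real $\tau\ne0$, put

$$P_{l+1}=YP_l+\tau\tilde P,\qquad Q_{l+1}=YQ_l+\tau\tilde Q .$$

Then $\Pi_l=\tau\Pi$. The polynomial $\tilde Q$ does not vanish at any root of $Q_l$, because $\Pi$ does not. Hence $Q_{l+1}$ and $Q_l$ have no common root.

The polynomial $i^{-r_{l+1}}Q_{l+1}(i\omega)$ in $\omega$ is real, so the simple roots of $YQ_l$ remain simple and on $i\mathbb R$ for small $\tau$. The only possible multiple root of $YQ_l$ is a double root at $0$, in case (B) with $r_l$ odd. Then $Q_{l+1}$ is a polynomial in $s^2$ and $\tilde Q(0)\ne0$. For one sign of $\tau$, this root splits into two nonzero imaginary roots.

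For small $\tau$, no root of $Q_{l+1}$ is a nonzero root of $Q_1,\dots,Q_{l-1}$ or $\Pi$. Finally, a common root of $P_{l+1}$ and $Q_{l+1}$ would be a root of $\Pi$, so these two polynomials are coprime. ∎

Write $F=F_{K+1}$. Telescoping gives

$$F-F_l=\sum_{k=l}^K\frac{\Pi_k}{Q_kQ_{k+1}}, \tag{9}$$

so $F_l$ interpolates $F$ at the roots of $\Pi_l$.

### 4.3 An environment that cannot be abstracted

**Theorem 2.** Let $0\le r_1<\dots<r_{K+1}=n$ satisfy (A) or (B), put $N=\sum_{l=1}^{K+1}r_l^-$, and let $C\ge1$. There exist a scalar $\Sigma\in\mathcal{RH}_\infty$ of order $n$, an environment (7) of order at most $n+r_1+\dots+r_K$, and tolerances $\gamma_1>\dots>\gamma_K>0$ such that:

1. $r_E(\gamma_l)\le r_l$ for $l=1,\dots,K$.
2. If one abstraction certifies, for every $l\le K$, a model of order less than $r_{l+1}$ at tolerance $C\gamma_l$, then its order is at least $N$.

*Proof.* **Step 1: the system.** For small $\varepsilon>0$, define

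$$\eta_K=\varepsilon,\qquad\eta_{l-1}=(\varepsilon\eta_l)^{n+3}\quad(l=K,\dots,1),\qquad\gamma_l=1/\eta_l .$$

Add damping by putting $\Sigma(s)=F(s+\eta_0)$ and $\Sigma_l(s)=F_l(s+\eta_0)$. These are stable, of orders $n$ and $r_l$. As in Algorithm 1, there is a unit $W$ of order at most $n+r_1+\dots+r_K$ with

$$|W|^2=\eta_0^2+\sum_{k=1}^K\eta_k^2|\Sigma_k-\Sigma|^2\quad\text{on }i\mathbb R. \tag{10}$$

Then $\Sigma_l\in\mathbb B(E,\gamma_l)$, which proves the first claim.

Suppose that an abstraction of order $\rho<N$ certifies models $\hat\Sigma_l$ as in the second claim. We derive a contradiction for small $\varepsilon$. All implied constants below depend only on $C$ and the polynomials of Lemma 3. In particular, they do not depend on $\varepsilon$, the abstraction or the certified models.

**Step 2: the certified models are close to $F_l$.** Put $\kappa_l=\eta_{l-1}/\eta_l$. At a root of $\Pi_l$, no $F_k$ has a pole. There, (9) gives $\Sigma_k-\Sigma=O(\eta_0)$ for $k\ge l$, and also $\Sigma-F_l=O(\eta_0)$. Hence $|W|=O(\eta_{l-1})$ at these roots. Since $|\hat\Sigma_l-\Sigma|\le C|W|/\eta_l$, it follows that $\hat\Sigma_l-F_l=O(\kappa_l)$ at the roots of $\Pi_l$.

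Write $\hat\Sigma_l=\hat P_l/\hat Q_l$ in lowest terms, scaled so that the largest coefficient of $\hat Q_l$ has modulus one. The polynomial

$$Z_l=\hat P_lQ_l-P_l\hat Q_l=\hat Q_lQ_l(\hat\Sigma_l-F_l) \tag{11}$$

has degree at most $r_l+r_{l+1}-1$ and is $O(\kappa_l)$ at the roots of $\Pi_l$.

In case (A), there are $r_l+r_{l+1}$ such roots. Lagrange interpolation shows that all coefficients of $Z_l$ are $O(\kappa_l)$.

In case (B), there is one root fewer. However, $\Sigma(\infty)=0$ and $|W(\infty)|=\eta_0$, so $\hat\Sigma_l(\infty)=O(\kappa_l)$. The coefficient of $s^{r_l+r_{l+1}-1}$ in $Z_l$ is that of $s^{r_{l+1}-1}$ in $\hat P_l$, and has modulus at most $|\hat\Sigma_l(\infty)|$. Interpolating the remaining part of $Z_l$ gives the same conclusion.

**Step 3: local power laws.** Consider the following pairs $(l,s_0)$. By Lemma 3 and (9), $|F-F_l|\asymp|s-s_0|^j$ near $s_0$, with $j$ as listed.

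| Level $l$ | Point $s_0\ne0$ | $j$ |
|---|---|---|
| $l<K$ | root of $Q_l$ | $-1$ |
| $l=K$ | root of $Q_k$ with $k<K$ | $0$ |
| $l=K$ | root of $Q_K$ or $Q_{K+1}$ | $-1$ |
| $l=K$ | root of $\Pi_K$ | $1$ |

Fix such a pair and let $s=s_0+ih$ with $h\in J_l:=[\varepsilon\eta_l,\eta_l]$. Then $h\le\varepsilon$, $\eta_0\le\eta_{l-1}\le h^{n+3}$ and $\kappa_l\le h^{n+2}$. Shifting the argument by $\eta_0$ changes each $F_k(s)$ by $O(\eta_0/h^2)=O(h^2)$. Hence

$$|\Sigma(s)-F_l(s)|\asymp|\Sigma(s)-\Sigma_l(s)|\asymp h^j. \tag{12}$$

We next compare the quantities whose squares are summed in (10). If $l<K$, the one with index $l$ is $\asymp\eta_l/h\ge1$, while the others are $O(\varepsilon)$. If $l=K$, the one with index $K$ is $\asymp\varepsilon h^j\ge h^2$, while the others are $O(\eta_{K-1}/h)=O(h^3)$. In both cases,

$$\gamma_l|W(s)|\asymp h^j. \tag{13}$$

Let $b$ and $g_l$ be given by Lemma 2 for $\hat\Sigma_l$; recall that $b$ does not depend on $l$. Let $\mathcal Z$ be the multiset of finite zeros and poles of $b$, $g_l$ and $\hat Q_l$. Its size is at most a constant $D$. Call $h\in J_l$ *regular* if $|s-z|\ge h/2$ for all $z\in\mathcal Z$.

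Let $q$ be the leading coefficient of $\hat Q_l$. The scaling gives $1\le|q|\prod(1+|z|)$, where the product runs over the at most $n-1$ roots of $\hat Q_l$. For regular $h$,

$$1+|z|\le1+|s|+|s-z|=O(|s-z|/h).$$

Thus $1/|\hat Q_l(s)|=O(h^{1-n})$. Also $1/|Q_l(s)|=O(1/h)$. From (11) and Step 2,

$$|\hat\Sigma_l(s)-F_l(s)|=O(\kappa_lh^{-n})=O(h^2).$$

By (12), $|\hat\Sigma_l(s)-\Sigma(s)|\asymp h^j$. With (13), both sides of (8) are now of the same size, so

$$|b(s)||g_l(s)|^2\asymp h^j\qquad\text{for all regular }h\in J_l. \tag{14}$$

**Step 4: parity.** Put $\theta=\varepsilon^{-1/(D+1)}$, and take $\varepsilon$ so small that $\theta>4$. Divide $J_l$ into $D+1$ intervals whose endpoints have ratio $\theta$. One of them, $[a,\theta a]$, contains none of the distances $|z-s_0|$, $z\in\mathcal Z$, in its interior. For $h\in\{2a,\theta a/2\}$ and $z\in\mathcal Z$, we have

$$\begin{aligned}
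\tfrac12h\le|s-z|&\le\tfrac32h&&\text{if }|z-s_0|\le a,\\
\tfrac12|z-s_0|\le|s-z|&\le\tfrac32|z-s_0|&&\text{if }|z-s_0|\ge\theta a .
\end{aligned}$$

Both values of $h$ are therefore regular.

In the disc $|z-s_0|\le a$, let $\nu$ be the number of roots of $b$, and let $\mu$ be the number of zeros minus the number of poles of $g_l$. By the above bounds, the ratio of $|b||g_l|^2$ at the two values of $h$ is $\asymp(\theta/4)^{\nu+2\mu}$. By (14), it is also $\asymp(\theta/4)^j$. As $\theta\to\infty$ when $\varepsilon\to0$, we conclude that $\nu+2\mu=j$ for small $\varepsilon$. Hence $\nu$ has the parity of $j$.

**Step 5: counting.** Let $s_0$ be a nonzero root of $Q_l$ with $l<K$. By the first row of the table, $b$ has an odd number of roots in a disc about $s_0$ of radius less than $\eta_l<\varepsilon^2$. By the second row, it has an even number in a concentric disc of radius between $\varepsilon^2$ and $\varepsilon$. So $b$ has at least two roots within distance $\varepsilon$ of $s_0$.

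By the last two rows, $b$ has at least one root within distance $\varepsilon$ of each nonzero root of $Q_K$, $Q_{K+1}$ and $\Pi_K$. For small $\varepsilon$, the discs about distinct points are disjoint. Therefore

$$2\rho\ge\deg b\ge2\sum_{l<K}r_l^-+r_K^-+r_{K+1}^-+\deg\Pi_K=2N,$$

which contradicts $\rho<N$. ∎

In case (A), $N=n+r_1+\dots+r_K$, so the order in Theorem 1 is optimal. The environment is itself an admissible abstraction. Its order is thus exactly $N$, and not one of its states can be saved. For $K=1$, no abstraction of order below $n+r_1$ certifies any model of order below $n$ at tolerance $C\gamma_1$.

## 5. The trade-off between abstraction order and reduced order

An abstraction can be made smaller by serving fewer reduced orders and rounding up to the nearest one served. The next theorem shows that this is asymptotically the best possible saving.

**Theorem 3.** With $\rho^*$ as in Definition 2,

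$$\lfloor n^2/2\rfloor\le\rho^*(n,1)\le n(n+1)/2,$$

and, for fixed $\lambda>1$ and $n\to\infty$,

$$\frac{\lambda n}{\lambda-1}-O(\log n)\le\rho^*(n,\lambda)\le\frac{\lambda n}{\lambda-1}.$$

The upper bounds hold with $C=5\sqrt n$ and $C=5\sqrt{1+\log_\lambda n}$, respectively.

*Proof.* For the upper bounds, put $t_0=n$ and $t_{k+1}=\lceil t_k/\lambda\rceil-1$, stopping at $t_K=0$. If $\lambda=1$, then $K=n$ and $\sum_kt_k=n(n+1)/2$. If $\lambda>1$, then $t_k\le n\lambda^{-k}$, so $K\le1+\log_\lambda n$ and $\sum_kt_k\le\lambda n/(\lambda-1)$.

For $1\le k\le K$, let $\gamma_k$ be the least $\gamma\in\Gamma$ with $r_E(\gamma)\le t_k$, omitting $k$ if there is none. Choose $\Sigma_k\in\mathbb B(E,\gamma_k)$ of order at most $t_k$. Theorem 1 gives an abstraction of order at most $\sum_{k=0}^Kt_k$.

Given $\gamma\in\Gamma$, let $k$ be the largest index with $t_k\ge r_E(\gamma)$. The recursion gives $t_k\le\lambda r_E(\gamma)$. If $k\ge1$, then $\gamma_k\le\gamma$ and $\Sigma_k$ is certified at tolerance $C\gamma$. If $k=0$, then $\Sigma$ itself is certified, with $\beta=\gamma$.

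For the lower bounds, note that the environments of Theorem 2 satisfy Assumption 1 for every $\bar\gamma$. Hence $\rho^*(n,\lambda)\ge\sum_{l=1}^{K+1}r_l^-$ for every sequence that satisfies (B) and $\lambda r_l<r_{l+1}$. For $\lambda=1$, the sequence $0,1,\dots,n$ gives $\lfloor n^2/2\rfloor$.

For $\lambda>1$ and $n\ge2\lambda$, put $t_0=n$. Now let $t_{k+1}$ be the largest integer strictly below $t_k/\lambda$ whose parity differs from that of $t_k$. Then $t_{k+1}\ge t_k/\lambda-2$, so

$$t_k\ge n\lambda^{-k}-\frac{2\lambda}{\lambda-1}.$$

Take the nonnegative terms, in increasing order, as the $r_l$. This gives

$$\sum_lr_l^-\ge\sum_{k=0}^{\lceil\log_\lambda n\rceil}(t_k-1)\ge\frac{\lambda n}{\lambda-1}-O(\log n).$$

∎

For example, reduced orders within a factor of two of the optimum cost about $2n$ abstraction states in the worst case. Reduced orders within ten percent cost about $11n$.

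## 6. Subsystems that admit no abstraction of bounded order

Theorem 1 restricts both the number of channels and the tolerance. In each example below, one restriction is lifted. A static model then meets the tolerance, but certifying one takes an order proportional to that of the environment.

### 6.1 A subsystem with two inputs and two outputs

**Proposition 1.** Let $\Sigma=I_2/(s+1)$. For every integer $\rho\ge0$ and every $C\ge1$, there is an environment with $E_{22}=0$, order at most $48\rho+104$ and $r_E(1)=0$, for which no abstraction of order at most $\rho$ certifies a static model at tolerance $C$.

*Proof.* Choose $12\rho+26$ increasing frequencies $\omega_k\in(1,2)$, and define the unit

$$\varphi(s)=\prod_k\Big(\frac{s^2+10C\sigma s+\omega_k^2}{s^2+\sigma s+\omega_k^2}\Big)^{(-1)^k}.$$

For small $\sigma>0$, the values $|\varphi(i\omega_k)|$ lie alternately below $1/(5C)$ and above $5C$. Put $E_{12}=\operatorname{diag}(\varphi,1)$, $E_{21}=E_{12}^{-1}$ and $E_{11}=E_{22}=0$. Then $0\in\mathbb B(E,1)$.

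Suppose (3) holds with $\gamma=C$ and a static $\hat\Sigma$. Form $L,T,R$ from $\check E$, and consider $\omega\in[1,2]$ outside a finite exceptional set. By Lemma 1(b),

$$\|E_{12}\Delta E_{12}^{-1}\|\le C\qquad\text{for all }\Delta\in\mathbb D(\omega). \tag{15}$$

So $\mathbb D(\omega)$ is bounded. It follows that $L$ has full column rank and $R$ has full row rank. Otherwise some $\Delta\ne0$ has $L\Delta=0$ or $\Delta R=0$, and all but finitely many of its multiples lie in $\mathbb D(\omega)$.

With $Y=(RR^H)^{-1}$ and $M=\beta^{-2}L^HL-T^HYT$, the set $\mathbb D(\omega)$ is described by

$$\Delta^HM\Delta+\Delta^HT^HY+YT\Delta\prec Y .$$

We have $M\succ0$. Indeed, if $x\ne0$ and $x^HMx\le0$, then $y=YTx\ne0$, and $-txy^H\in\mathbb D(\omega)$ for all $t>0$. Completing the square now gives

$$\mathbb D(\omega)=\{\Delta_c+M^{-1/2}UZ^{1/2}:\|U\|<1\},$$

where $\Delta_c=-M^{-1}T^HY$ and $Z=Y+YTM^{-1}T^HY$. The entry $\Delta_{kl}$ thus ranges over a disc of radius $a_kz_l$, where $a_k^2=(M^{-1})_{kk}$ and $z_l^2=Z_{ll}$.

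The closure of $\mathbb D(\omega)$ contains $0$ and $\hat\Sigma-\Sigma(i\omega)$. The diagonal entries of the latter have imaginary part $\omega/(1+\omega^2)\ge2/5$. Hence $a_1z_1\ge1/5$ and $a_2z_2\ge1/5$. From (15), $a_1z_2\le C/|\varphi|$ and $a_2z_1\le C|\varphi|$. Therefore

$$\frac1{5C|\varphi|}\le\frac{a_1}{a_2}=\Big(\frac{M_{22}}{M_{11}}\Big)^{1/2}\le\frac{5C}{|\varphi|}.$$

So $M_{11}-M_{22}$ changes sign at least $12\rho+25$ times.

However, $L$, $T$ and $R$ each have order at most $\rho+2$. As a rational function of $\omega$, $M$ thus has McMillan degree at most $6(\rho+2)$. Hence $M_{11}-M_{22}$ has at most $12\rho+24$ zeros and poles, a contradiction. ∎

### 6.2 A scalar subsystem at a coarse tolerance

**Proposition 2.** Let $\Sigma=(s+2)/(s+1)$. For every integer $\rho\ge0$, there is an environment of order at most $30\rho+106$ with $r_E(1)=0$, for which no abstraction of order at most $\rho$ certifies a static model at any tolerance.

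*Proof.* Put $k=15(2\rho+7)$ and

$$\zeta=\frac1{10}\Big(\frac{s+1}{s+10}\Big)^k,\qquad E=\begin{bmatrix}0&\zeta/\Sigma\\1&(1-\zeta)/\Sigma\end{bmatrix}.$$

Then $1-E_{22}\Sigma=\zeta$ is a unit and $E_{12}\Lambda(E,0)E_{21}=-1$. So $E$ is an environment with $r_E(1)=0$.

Suppose a real constant $c$ is certified, and let $\omega\in[1,2]$. The function

$$\Lambda(\check E,c)=\frac{c-\Sigma}{(1-\check E_{22}\Sigma)(1-\check E_{22}c)}$$

is stable and $\Sigma(i\omega)$ is not real. Hence neither factor of the denominator vanishes at $i\omega$.

For each $t\in[0,1]$, some $\Sigma'\in\mathbb B(\check E,\beta)$ has $\Lambda(\check E,\Sigma')(i\omega)=t\Lambda(\check E,c)(i\omega)$. This follows from Lemma 1(a) for $t<1$, and we take $\Sigma'=c$ for $t=1$. With $H$ as in (5), inclusion (3) makes

$$\frac{\Sigma'}{1-E_{22}\Sigma'}=\frac{H}{1+(\check E_{22}-E_{22})H}$$

stable. The denominator on the right therefore does not vanish at $i\omega$. Its value there is affine in $t$ and runs from $A_0=\zeta/(1-\check E_{22}\Sigma)$ to $A_1=(1-E_{22}c)/(1-\check E_{22}c)$. Thus $A_0/A_1\notin(-\infty,0]$.

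We can write

$$\frac{A_0}{A_1}=\frac{\zeta\psi}{1+c\zeta/(\Sigma-c)},\qquad\psi=\frac{\Sigma\,(1-\check E_{22}c)}{(\Sigma-c)(1-\check E_{22}\Sigma)}.$$

For $\omega\in[1,2]$, we have $|c|/|\Sigma-c|\le|\Sigma|/|\operatorname{Im}\Sigma|\le5$ and $|\zeta|\le1/10$. So $1+c\zeta/(\Sigma-c)$ has positive real part, and the argument of $\zeta\psi$ changes by less than $3\pi$ over $[1,2]$.

The function $\psi$ has degree at most $\rho+2$ and no zero or pole on this segment. Its argument therefore changes by at most $2\pi(\rho+2)$. Hence the argument of $\zeta$ changes by less than $(2\rho+7)\pi$. But this change is at least $k(\arctan\frac13-\frac1{10})>k\pi/15=(2\rho+7)\pi$, a contradiction. ∎

## 7. Conclusions

We have determined how far the order of an abstracted environment, including its weights, can be lowered while keeping a guarantee of the type given in [1]. For a subsystem with a single input or output, and sufficiently small tolerances under Assumption 1, the order never needs to exceed that of the subsystem and the $K$ certified models together, at a loss of $2\sqrt K$ in tolerance. For scalar subsystems and distinct even orders, this bound is attained, and no finite loss lowers it. For two-input, two-output subsystems or unrestricted tolerances, the required order can grow in proportion to that of the environment.

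These are worst-case statements about specifications that cover every model within a budget. They do not restrict the validation of one reduced model against the full environment, and they are consistent with the savings observed in [1]. The systems in Theorem 2 are extremely lightly damped. The optimal order under a fixed lower bound on damping remains open, as does the optimal dependence of the loss on $K$.
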